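# Resource Allocation in Open Multi-Agent Systems with Changing Links: Divergence of Random Coordinate Descent and Stability of Revocable Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource allocation in open systems where the links change as well as the agents. Random coordinate descent tolerates either kind of change alone. We prove that it does not tolerate both. With two or more resources, for every step-size, every condition number above one and all positive rates of change, independent random replacements and link fluctuations make its expected error grow exponentially on some ring. This happens although the ring stays connected and the minimizer never moves. If temporary disconnections are allowed, every exact algorithm with irrevocable transfers can be made to diverge. We then analyze an algorithm that cancels the transfers made over a link when that link disappears. It is always feasible, converges linearly in closed systems, and is stable under arbitrary arrivals, departures and link changes. For independent, identically distributed agents on connected graphs of bounded degree, its average squared error per agent is $O(\rho^{1/3})$, where $\rho$ is the churn rate. This bound is uniform in the size and topology of the network, and its exponent is tight for the algorithm.

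**Index Terms:** Open multi-agent systems, distributed optimization, resource allocation, time-varying networks.

## I. Introduction

In a resource allocation problem, a set $\mathcal V$ of agents divides a budget of $d$ resources at the least total cost:

$$\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\qquad\text{subject to}\qquad\sum_{i\in\mathcal V}x_i=\sum_{i\in\mathcal V}b_i. \tag{1}$$

Here $x_i\in\mathbb R^d$ is the allocation of agent $i$, and $b_i$ is the share of the budget that it brings. The classical distributed methods move resource between neighbors in proportion to the difference of their gradients [2]. Random Coordinate Descent (RCD) does so on one random link at a time [3].

Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca [1] proved that RCD, with a suitable step-size, keeps a bounded mean squared error when agents are replaced. Their graph and link probabilities are fixed, and their Lyapunov function depends on both. They leave open the case where agents connect and disconnect, so that the graph and its size vary.

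When only the graph varies, the cost itself is a Lyapunov function [4], [5]. One might therefore expect the combined case to need only a better analysis. We show that it needs a different algorithm, and we provide one.

### A. Optimization in open multi-agent systems

RCD with arrivals and departures was analyzed in [6] for one resource on a complete graph. Doan [7] treats varying graphs with scalar quadratic costs, using inner iterations at each time. Random link failures with fixed costs are studied in [8].

For consensus optimization, Hendrickx and Rabbat [9] proved that decentralized gradient descent is stable under replacements. Open versions of ADMM [10] and push-pull [11] allow the size to vary. The error bounds of [1], [7], [10], [11] involve a global contraction factor, which deteriorates on large sparse networks. We know of no earlier bound for (1) that vanishes with the churn rate uniformly over sizes and topologies.

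Storing transfers on links and undoing them after a failure is an idea from fault-tolerant averaging, notably Flow Updating [12] and LiMoSense [13]. The use of running sums against lost messages comes from [14]. Our algorithm combines these two devices with gradient exchanges.

### B. Contribution

1. RCD diverges exponentially under mutually independent random changes of costs and links, however small and rare these changes are (Theorem 1).
2. With intermittent connectivity, no algorithm is at once exact, stable and irrevocable (Theorem 2).
3. With revocable transfers, one algorithm is exact and stable under arbitrary changes (Theorem 3).
4. For random agents, its error per agent is at most of the order of the cube root of the churn rate (Theorem 4). It needs no knowledge of that rate, of the number of agents or of the spectrum of the graph.

Section II states the problem. Section III gives the negative results, Section IV proves stability, and Section V bounds the tracking error. Section VI concludes.

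## II. Problem statement

### A. Notation

Norms are Euclidean, $\mathrm i$ is the imaginary unit, and $P_S$ is the orthogonal projection on a subspace $S$. Matrices indexed by agents or links act on each of the $d$ coordinates separately. Vectors indexed by different sets of agents are compared after extension by zero.

### B. Resource allocation problem

**Assumption 1.** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth. Its unconstrained minimizer $\bar x_i$ and the share $b_i$ have norm at most $c$.

We write $\kappa=\beta/\alpha$. At the minimizer of (1), all the gradients $\nabla f_i$ are equal. A constraint with weights $a_i$, as in [1], reduces to (1) in the variables $a_ix_i$, with adjusted constants.

### C. Network description and open system

In round $k\ge0$ the system is a finite nonempty undirected graph $\mathcal G_k=(\mathcal V_k,\mathcal E_k)$, with $n_k$ agents and $\mathrm{cc}_k$ connected components. Its incidence matrix $B_k$ satisfies $(B_k^\top u)_e=u_i-u_j$ for $e=(i,j)$, and its Laplacian is $L_k=B_kB_k^\top$.

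A returning agent or a re-established link counts as new. We denote by $f^k$ and $x^{*,k}$ the cost and the minimizer of (1) for $\mathcal V_k$. All algorithms start at $x^0=b$.

The endpoints of a link communicate only in some rounds, called *contacts*. The creation of a link counts as a contact, and its removal is known to the endpoints that remain.

**Assumption 2.** Degrees are at most $\Delta$. Every link of $\mathcal E_k$ has a contact in one of the rounds $k-D+1,\dots,k$.

Agents can enforce this assumption by refusing excess links and dropping silent ones. It implies $\|B_k\|^2\le2\Delta$.

Let $\mathcal H_k$ be the set of agents that arrive, leave, gain a link or lose a link between rounds $k-1$ and $k$, with $\mathcal H_0=\mathcal V_0$. For a horizon $T$, define

$$N_T=\sum_{k<T}n_k,\qquad \rho_T=\frac1{N_T}\sum_{k<T}|\mathcal H_k|,\qquad \mathrm{Err}_T=\frac1{N_T}\sum_{k<T}\|x^k-x^{*,k}\|^2 .$$

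Thus $\rho_T$ is the *churn rate* per agent and per round, and $\mathrm{Err}_T$ is the average squared error per agent.

### D. RCD and discrete-event modelling

An RCD update on the link $(i,j)$, with step-size $h$, is

$$x_i^+=x_i-\tfrac h2\big(\nabla f_i(x_i)-\nabla f_j(x_j)\big),\qquad x_j^+=x_j+\tfrac h2\big(\nabla f_i(x_i)-\nabla f_j(x_j)\big). \tag{2}$$

To show divergence, we add one type of event to the model of [1]. Agents occupy the $n$ positions of a ring, and each link has a *quality* in $[0,1]$. Each position has a fixed distribution of costs, and each link has a fixed distribution of qualities. At every step, one of the following occurs.

- With probability $p_U$, a uniformly chosen link attempts (2). It succeeds with probability equal to its quality.
- With probability $p_R$, a uniformly chosen agent is replaced. The newcomer inherits its share and allocation, and draws a new cost.
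- With probability $p_L=1-p_U-p_R$, a uniformly chosen link draws a new quality.

Initial costs and qualities follow the same distributions. All draws are independent.

### E. Revocable Coordinate Descent (RevCD)

Each link $e=(i,j)$, created in round $k_e$, carries a transfer $F_e\in\mathbb R^d$ stored at both endpoints. Each endpoint accumulates its own gradients. At a contact in round $k$, they exchange these sums and set

$$F_e^k=-h\sum_{l=k_e}^{k-1}\big(\nabla f_i(x_i^l)-\nabla f_j(x_j^l)\big). \tag{3}$$

Between contacts $F_e$ is unchanged. When the link disappears, $F_e$ is erased. The allocation is

$$x^k=b+B_kF^k. \tag{4}$$

It is feasible in every round, because the columns of $B_k$ sum to zero. On a fixed graph with $D=1$, RevCD is a weighted gradient method of the type studied in [2]. Erasing a transfer is meaningful when $x_i$ is a set-point, such as a rate of production, rather than a stock already shipped.

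## III. Effect of link changes

In this section, $\bar\alpha=2\alpha\beta/(\alpha+\beta)$ and $\epsilon_0=(\kappa-1)/(\kappa+1)$. If $S$ is symmetric and $\|S\|\le\epsilon_0$, the eigenvalues of $\bar\alpha(I+S)^{-1}$ lie in $[\alpha,\beta]$.

### A. Divergence of RCD under random changes

**Theorem 1.** *Let $d\ge2$, $\kappa>1$, $h>0$, $q\in[0,1)$ and $p_U,p_R,p_L>0$. In the model of Section II-D, there exist a ring, distributions of qualities on $\{q,1\}$, distributions of quadratic costs minimized at $0$ and satisfying Assumption 1, and a number $\Gamma>1$ with the following property. For every $b$ outside a proper subspace of $\{b:\sum_ib_i=0\}$, there is $C>0$ such that RCD satisfies*

$$x^{*,k}=0\qquad\text{and}\qquad\mathbb E\|x^k-x^{*,k}\|\ge C\,\Gamma^k\qquad\text{for all }k.$$

*The ring and the distributions depend on $h,p_U,p_R,p_L$ only through $p_R/(hp_U)$ and $p_L/(hp_U)$.*

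*Proof.* See Appendix A. ∎

The mechanism is as follows. A position with a fluctuating cost, next to a link with a fluctuating quality, acts as a pump, even though the two fluctuations are independent. It stretches the mean gradient along one direction of $\mathbb R^d$. Stretches along different directions compose to a rotation, and a rotation repeated around the ring amplifies long waves. The pump is a ratchet in the sense of [15], and the amplification resembles the mean-field dynamo [16].

**Remark 1.** For $q>0$ the ring is always connected. Since only two ratios matter, the same ring is unstable for arbitrarily small $h$ if $p_R$ and $p_L$ are scaled accordingly. In particular, $h$ can satisfy the stability condition of [1] for every frozen configuration of the links.

**Remark 2.** Two resources are needed for this mechanism. For $d=1$, quadratic costs minimized at $0$ and $h\le2/\beta$, the update (2) is column-stochastic, so $\sum_i|x_i|$ cannot increase.

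### B. Divergence of all irrevocable algorithms

Consider any deterministic causal algorithm, possibly nonlinear and with memory. Newcomers take the positions and shares of their predecessors.

**Definition 1.** The algorithm is *irrevocable* if, for each component of $\mathcal G_k$, the total held at its positions is the same in $x^{k-1}$ and $x^k$. It is *exact* if, whenever agents and links stop changing, the allocation of each component converges to the best division of that component's total.

**Theorem 2.** *Let $d\ge2$, and let $n\ge4$ be even with $\tan(\pi/n)<\epsilon_0$. For every exact irrevocable algorithm, there is an open system on $n$ positions, satisfying Assumptions 1 and 2, in which $x^{*,k}=0$ and $\|x^k\|\to\infty$. Its graph alternates between the two perfect matchings of a ring.*

*Proof.* We use two coordinates, identified with $\mathbb C$, and give any others the cost $\frac\alpha2\|\cdot\|^2$. Let $\phi=2\pi/n$ and $b_j=ce^{\mathrm ij\phi}$ for $j\in\mathbb Z_n$. In phase $p=0,1,\dots$, the links are $(j,j+1)$ for $j\equiv p \pmod 2$, with a contact in every round. The totals $s_j=x_j+x_{j+1}$ of these pairs are constant during the phase, and so is $\hat s_p=\sum_{j\equiv p}e^{-\mathrm ij\phi}s_j$. Note that $\hat s_0\ne0$.

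At the start of the phase, let $S_j$ be a reflection sending $s_j$ to $\mathrm is_j$. Give positions $j$ and $j+1$ quadratic costs minimized at $0$, with respective Hessians $\bar\alpha(I-\epsilon_0S_j)^{-1}$ and $\bar\alpha(I+\epsilon_0S_j)^{-1}$. Since $\sum_jb_j=0$, the global minimizer is $0$. The best division of $s_j$ is

$$x_j=\tfrac12(1-\mathrm i\epsilon_0)s_j,\qquad x_{j+1}=\tfrac12(1+\mathrm i\epsilon_0)s_j .$$

If it were reached exactly, we would have $\hat s_{p+1}=\Gamma\hat s_p$, with

$$\Gamma=\tfrac12(1+\mathrm i\epsilon_0)e^{-\mathrm i\phi}+\tfrac12(1-\mathrm i\epsilon_0)e^{\mathrm i\phi}=\cos\phi+\epsilon_0\sin\phi>1.$$

By exactness, we can end each phase after finitely many rounds with $|\hat s_{p+1}|\ge\frac{1+\Gamma}2|\hat s_p|$. Finally, $\|x^k\|\ge|\hat s_p|/\sqrt n$ throughout phase $p$. ∎

For example, six positions suffice when $\kappa=4$.

## IV. Stability and linear convergence of RevCD

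### A. Dissipation in the network

We view the network as a linear system. For any input $u=(u^k)$, with $u^k$ indexed by $\mathcal V_k$, let

$$\tilde F_e^k=-h\sum_{l=k_e}^{k-1}(B_l^\top u^l)_e ,$$

and let $F_e^k$ be the value of $\tilde F_e$ at the latest contact. Define $(\mathcal Ku)^k=B_kF^k$ and $(\tilde{\mathcal K}u)^k=B_k\tilde F^k$. RevCD is the loop $x=b+\mathcal Ku$ with $u^k=\nabla f^k(x^k)$.

For signals written without a time index, norms and inner products are taken over all rounds $0\le k<T$. From now on,

$$0<h\le\frac1{16\beta\Delta D}. \tag{5}$$

**Lemma 1.** *Let $m^k=\frac1D\sum_{l=1}^D\|u^{k-l}\|^2$, with $u^l=0$ for $l<0$. Then*

$$\|B_k(F^k-\tilde F^k)\|^2\le\frac{m^k}{64\beta^2}, \tag{6}$$

$$\|\tilde F^k-hB_k^\top u^k\|^2\le\|\tilde F^k\|^2-2h\langle u^k,B_k\tilde F^k\rangle+\frac h{8\beta}\|u^k\|^2. \tag{7}$$

*Moreover, $\|\mathcal K-\tilde{\mathcal K}\|\le1/(8\beta)$ and $\langle u,\mathcal Ku\rangle\le\|u\|^2/(4\beta)$.*

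*Proof.* Each entry of $F^k-\tilde F^k$ is $h$ times a sum of fewer than $D$ terms $(B_l^\top u^l)_e$, with $k-D<l<k$. By Cauchy–Schwarz, the left side of (6) is at most $(2\Delta hD)^2m^k$, and (6) follows from (5). Summing it over $k$ bounds $\|\mathcal K-\tilde{\mathcal K}\|$. Expanding the square gives (7).

The vector $\tilde F^{k+1}$ is obtained from $\tilde F^k-hB_k^\top u^k$ by deleting entries and appending zeros, which cannot increase the norm. Summing (7) therefore gives $\langle u,\tilde{\mathcal K}u\rangle\le\|u\|^2/(16\beta)$, and the last claim follows. ∎

The next result is a passivity argument in the classical style [17]. It compares RevCD with any input $v$, even one chosen with knowledge of the future. Write $\eta^k=x^{*,k}-b$, a vector indexed by $\mathcal V_k$.

**Proposition 1.** *For every signal $v$, RevCD satisfies*

$$\|x-x^*\|^2\le20\kappa\Big(\|\tilde{\mathcal K}v-\eta\|^2+\frac{\|v\|^2}{\alpha^2}\Big).$$

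*Proof.* Let $e=x-x^*$ and $u^k=\nabla f^k(x^k)-\nabla f^k(x^{*,k})$. The optimal gradients agree across agents, so $x-b=\mathcal Ku$. Strong convexity and cocoercivity give

$$p:=\langle u,e\rangle\ge\max\{\alpha\|e\|^2,\ \|u\|^2/\beta\}.$$

With $r=\mathcal Kv-\eta$, we have $e-r=\mathcal K(u-v)$. Lemma 1 yields

$$\langle u-v,e-r\rangle\le\frac{\|u-v\|^2}{4\beta}\le\frac p2+\frac{\|v\|^2}{2\beta}.$$

Expand the left side and use

$$\langle u,r\rangle\le\frac p8+2\beta\|r\|^2,\qquad\langle v,e\rangle\le\frac p8+\frac2\alpha\|v\|^2,\qquad-\langle v,r\rangle\le\frac\beta2\|r\|^2+\frac{\|v\|^2}{2\beta}.$$

This gives $p/4\le\frac52\beta\|r\|^2+3\|v\|^2/\alpha$, so $\|e\|^2\le10\kappa\|r\|^2+12\|v\|^2/\alpha^2$. To conclude, Lemma 1 gives $\|r\|^2\le2\|\tilde{\mathcal K}v-\eta\|^2+\|v\|^2/(32\beta^2)$. ∎

### B. Stability under arbitrary changes

Transfers circulating around a cycle are invisible in $x$ until a link is removed. The next lemma prevents them from growing without bound. It is modelled on Meshulam's theorem that iterated projections on finitely many affine subspaces stay bounded [18].

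**Lemma 2.** *Let $\mathcal S$ be a finite family of subspaces of a Euclidean space, and let $c_0,C_0>0$. Suppose each step $X\to X'$ of a sequence satisfies, for some $S\in\mathcal S$,*

$$X'-X\in S,\qquad\|X'\|^2\le\|X\|^2-c_0\|P_SX\|^2+C_0.$$

*Then $\|X\|^2$ exceeds its initial value by at most a constant depending only on $\mathcal S,c_0,C_0$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Under Assumptions 1 and 2 and condition (5), the following hold for RevCD, for every sequence of agents, links and contacts.*

1. *For all $T$, $\mathrm{Err}_T\le80\kappa^2c^2$.*
2. *If $n_k\le\bar n$ for all $k$, then $\sup_k\|x^k-x^{*,k}\|$ is bounded by a constant depending only on $\bar n,d,\alpha,\beta,c,h,D$.*
3. *If agents and links stop changing, then on each component $x^k$ converges R-linearly to the solution of (1) for that component.*

*Proof.* 1) We have

$$\tfrac\alpha2\|\eta^k\|^2\le f^k(b)-f^k(x^{*,k})\le f^k(b)-f^k(\bar x)\le\tfrac\beta2\|b-\bar x\|^2 .$$

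Hence $\|\eta^k\|^2\le4\kappa c^2n_k$. Apply Proposition 1 with $v=0$.

2) Take $u^k=\nabla f^k(x^k)$ and write

$$B_k\tilde F^k=(x^k-\bar x)+(\bar x-b)-B_k(F^k-\tilde F^k). \tag{8}$$

Cocoercivity, (6) and Young's inequality give

$$\langle u^k,B_k\tilde F^k\rangle\ge\frac{13\|u^k\|^2-m^k}{16\beta}-2\beta\|\bar x-b\|^2.$$

Let $\Psi^k=\frac h{\beta D}\sum_{l=1}^D(D-l+1)\|u^{k-l}\|^2$, so that $\Psi^{k+1}-\Psi^k=\frac h\beta(\|u^k\|^2-m^k)$. Put

$$X=\big(\tilde F^k,\sqrt{\Psi^k}\big),\qquad X'=\big(\tilde F^k-hB_k^\top u^k,\sqrt{\Psi^{k+1}}\big),\qquad S=\operatorname{range}(B_k^\top)\times\mathbb R.$$

Then $X'-X\in S$, and (7) gives

$$\|X'\|^2\le\|X\|^2-\frac h{2\beta}\big(\|u^k\|^2+m^k\big)+4h\beta\|\bar x-b\|^2.$$

By (8), $\|B_k\tilde F^k\|\le\|u^k\|/\alpha+\|\bar x-b\|+\sqrt{m^k}/(8\beta)$. Also $\Psi^k\le hDm^k/\beta$. There are finitely many graphs on at most $\bar n$ vertices, so the nonzero singular values of $B_k$ are bounded below. Hence there are constants $c_0\in(0,1)$ and $C_1$ such that

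$$\|X'\|^2\le\|X\|^2-c_0\|P_SX\|^2+C_1\|\bar x-b\|^2. \tag{9}$$

The last term is at most $4C_1c^2\bar n$.

Give each agent on arrival an unused label in $\{1,\dots,\bar n\}$, and index transfers by pairs of labels. All the vectors $X$ then lie in one space. Erasing links is a further step $X\to X-P_{S'}X$, where $S'$ is a coordinate subspace, and it lowers $\|X\|^2$ by $\|P_{S'}X\|^2$. Lemma 2 therefore bounds $\tilde F^k$, hence $F^k$ and $x^k$. Part 1 bounds $x^{*,k}$.

3) Suppose nothing changes from round $k_0$ on, and let $B=B_{k_0}$. Let $\hat x$ solve (1) on each component. Choose $\hat F$ with $b+B\hat F=\hat x$ and $\tilde F^{k_0}-\hat F\in\operatorname{range}(B^\top)$.

Since $B^\top\nabla f(\hat x)=0$, the computation of part 2 applies, for $k\ge k_0+D$, to the transfers $\tilde F-\hat F$ and the input $u^k=\nabla f(x^k)-\nabla f(\hat x)$. Both $\bar x$ and $b$ are then replaced by $\hat x$, so the last term of (9) vanishes. Moreover $X\in S$, so $\|X\|^2$ contracts by $1-c_0$ in each round. Each entry of $F^k$ is a value of $\tilde F$ less than $D$ rounds old, which gives the claim. ∎

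## V. Tracking error in open system

We now show that the error per agent is small whenever the churn rate is small. The network may be so large that it changes in every round and is entirely renewed before information can cross it. Distant regions then cannot be balanced against each other in time, so we assume that they have no systematic imbalance.

**Assumption 3.** The pairs $(f_i,b_i)$ are independent, and the sequence of graphs is fixed independently of them. There is a deterministic $\bar\lambda\in\mathbb R^d$ such that every $\xi_i=(\nabla f_i)^{-1}(\bar\lambda)-b_i$ satisfies $\mathbb E\xi_i=0$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$.

Such a $\bar\lambda$ exists whenever the agents are identically distributed, because $\lambda\mapsto\mathbb E(\nabla f_i)^{-1}(\lambda)$ is Lipschitz and strongly monotone, hence onto. The algorithm does not know $\bar\lambda$.

**Lemma 3.** *The matrix $\Sigma=(\mathbb E\langle\eta_i^k,\eta_j^k\rangle)_{i,j\in\mathcal V_k}$ satisfies $\Sigma\mathbf 1=0$ and $\Sigma\preceq4\kappa\sigma^2I$. Moreover, $\mathbb E\|\eta^k-\eta^l\|^2\le9\kappa\sigma^2|\mathcal V_k\triangle\mathcal V_l|$.*

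*Proof.* The function $\sum_{i\in\mathcal V_k}(f_i(x_i)-\langle\bar\lambda,x_i\rangle)$ has unconstrained minimizer $b+\xi$ and constrained minimizer $x^{*,k}$. Subtracting the mean $\bar\xi$ of the $\xi_i$ from every entry of $b+\xi$ gives a feasible point. Comparing values gives $\|\eta^k-\xi\|^2\le\kappa n_k\|\bar\xi\|^2$ on $\mathcal V_k$, and the right side has expectation at most $\kappa\sigma^2$.

For a unit vector $w$, independence and Minkowski's inequality then give $w^\top\Sigma w\le(\sigma+\sqrt\kappa\sigma)^2$. Feasibility gives $\Sigma\mathbf 1=0$. Finally, $\mathbb E\|\eta^k-\eta^l\|^2$ is zero if $\mathcal V_k=\mathcal V_l$, and is otherwise at most $(\sigma|\mathcal V_k\triangle\mathcal V_l|^{1/2}+2\sqrt\kappa\sigma)^2$. ∎

The next lemma rests on a standard lower bound for Laplacian eigenvalues (see [19]), which we rederive.

**Lemma 4.** *For all $s>0$, $\operatorname{tr}(I+s^2L_k^2)^{-1}\le\mathrm{cc}_k+2n_k/\sqrt s$.*

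*Proof.* It suffices to treat a connected graph with $n$ vertices and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. A walk around a spanning tree maps a path with $2n-1$ vertices onto the graph, and uses each tree edge twice. Pulling a function back to the path does not decrease its norm and at most doubles its Dirichlet energy. By the min-max principle,

$$2\lambda_l\ge4\sin^2\frac{\pi l}{2(2n-1)}\ge\frac{l^2}{n^2}.$$

The trace is thus at most $1+\int_0^\infty\big(1+s^2y^4/(4n^4)\big)^{-1}dy=1+\pi n/(2\sqrt s)$. ∎

**Theorem 4.** *Under Assumptions 1–3 and condition (5), RevCD satisfies, for every $T$,*

$$\mathbb E\,\mathrm{Err}_T\le C\kappa^2\sigma^2\left[\Big(\frac{\rho_T}{h\alpha}\Big)^{1/3}+\delta_T\right],\qquad\delta_T=\frac1{N_T}\sum_{k<T}(\mathrm{cc}_k-1),$$

*where $C$ is an absolute constant. In particular, $\delta_T=0$ when the graphs are connected.*

*Proof.* Let $\varrho=\rho_T/(h\alpha)$. If $\varrho>1$, use Proposition 1 with $v=0$ and Lemma 3. Otherwise, we build $v$ from potentials that vanish wherever the network changes.

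*Windows.* Freeze the system after round $T-1$. Let $\tau=\lceil\varrho^{-2/3}/(h\alpha)\rceil$ and $s=h\alpha\tau\ge1$. For $j\ge0$, set

$$W_j=\{k\ge0:(j-1)\tau\le k<(j+1)\tau\},\qquad H_j=\bigcup_{k\in W_j}\mathcal H_k .$$

Every round lies in two windows, so

$$\sum_{k<T}\ \sum_{j:\,k\in W_j}|H_j|\le4\tau\rho_TN_T. \tag{10}$$

*The input.* Let $\Phi_j$ be any vector supported on $\mathcal V_{j\tau}\setminus H_j$. The agents in its support keep their links throughout $W_j$, so $L_k\Phi_j=L_{j\tau}\Phi_j$ for $k\in W_j$. Interpolate linearly:

$$\Phi^k=\sum_j\Big(1-\frac{|k-j\tau|}\tau\Big)_+\Phi_j,\qquad v^k=\frac{\Phi^k-\Phi^{k+1}}h\ \text{ on }\mathcal V_k.$$

The vector $\Phi^k$ vanishes on $\mathcal H_k$, and so at both ends of any link created in round $k$. The sum defining $\tilde F$ therefore telescopes to $B_k^\top\Phi^k$, and $(\tilde{\mathcal K}v)^k=L_k\Phi^k$. Proposition 1 and convexity give

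$$\|x-x^*\|^2\le40\kappa\sum_{k<T}\ \sum_{j:\,k\in W_j}\big(Z_j+\|\eta^{j\tau}-\eta^k\|^2\big), \tag{11}$$

where $Z_j=\|L_{j\tau}\Phi_j-\eta^{j\tau}\|^2+\|\Phi_j\|^2/s^2$.

*The potentials.* Choose $\Phi_j$ to minimize $Z_j$. Let $L=L_{j\tau}$, and let $\Pi$ be the coordinate projection on $\mathcal V_{j\tau}\setminus H_j$. This least-squares problem has value

$$Z_j=\langle\eta^{j\tau},M\eta^{j\tau}\rangle,\qquad M=(I+s^2L\Pi L)^{-1}.$$

Since $M\mathbf 1=\mathbf 1$, Lemma 3 gives $\mathbb EZ_j\le4\kappa\sigma^2(\operatorname{tr}M-1)$. The matrix $M-(I+s^2L^2)^{-1}$ has norm at most $1$ and rank at most $|H_j|$. By Lemma 4,

$$\operatorname{tr}M\le|H_j|+\mathrm{cc}_{j\tau}+2n_{j\tau}/\sqrt s.$$

For $k\in W_j$ we have $\mathcal V_k\triangle\mathcal V_{j\tau}\subseteq H_j$, so $n_{j\tau}\le n_k+|H_j|$. Also $\mathrm{cc}_{j\tau}\le\mathrm{cc}_k+|H_j|$, because a component of $\mathcal G_{j\tau}$ that avoids $H_j$ is a component of $\mathcal G_k$. Using Lemma 3 again,

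$$\mathbb E\big[Z_j+\|\eta^{j\tau}-\eta^k\|^2\big]\le9\kappa\sigma^2\big(5|H_j|+\mathrm{cc}_k-1+2n_k/\sqrt s\big).$$

With (10) and (11), this yields

$$\mathbb E\,\mathrm{Err}_T\le360\kappa^2\sigma^2\big(20\tau\rho_T+2\delta_T+4/\sqrt s\big).$$

Our choice of $\tau$ gives $\tau\rho_T\le2\varrho^{1/3}$ and $1/\sqrt s\le\varrho^{1/3}$. ∎

**Remark 3.** Only the total number of changes enters the bound. They may come in bursts or be concentrated on bottleneck links, and the population may grow without bound. The rank estimate is what makes their location irrelevant.

The exponent cannot be improved for RevCD.

**Proposition 2.** *Let $\Delta=2$, $D=1$, $\sigma\le c$, and let $h$ satisfy (5). There are systems with connected graphs, satisfying Assumptions 1–3, whose limiting churn rate $\rho=\lim_T\rho_T>0$ is arbitrarily small and for which*

$$\liminf_{T\to\infty}\mathbb E\,\mathrm{Err}_T\ge10^{-3}\sigma^2\Big(\frac\rho{h\alpha}\Big)^{1/3}.$$

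*Proof.* See Appendix C. ∎

## VI. Conclusion

With several resources, the stability of RCD under replacements does not extend to changing links, even when all changes are random and independent. Under intermittent connectivity, the obstruction applies to every exact algorithm with irrevocable transfers. Revoking the transfers of vanished links restores stability, and gives a tracking guarantee that does not deteriorate with the size of the network.

Three questions remain. Theorem 1 concerns the expected error on rings that may be very large, and we have not proved almost sure divergence. Theorem 4 requires the graphs to be independent of the costs, and we do not know what holds when departures depend on them. Finally, Proposition 2 is specific to RevCD, so another stable and exact algorithm might have a better exponent.

## Appendix

### A. Proof of Theorem 1

Extra coordinates can be given decoupled costs, so we take $d=2$. We will choose a small $\epsilon\in(0,\epsilon_0]$, then a large multiple $M$ of $4$, and then a large $m$.

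*a) The ring.* There are $n=M(m+1)$ positions and $M$ *cells*, indexed by $j\in\mathbb Z_M$. A cell consists of a left position, a right position and the link between them. A path of $m$ links of quality $1$ joins the right position of cell $j$ to the left position of cell $j+1$.

Cell $j$ has two uniform random signs $s_j$ and $t_j$. Its link has quality $w_j=\bar w+\tilde wt_j$, where $\bar w=(1+q)/2$ and $\tilde w=(1-q)/2>0$.

Position $i$ has cost $\frac{\bar\alpha}2x^\top C_i^{-1}x$. At the left position of cell $j$, $C_i=I+\epsilon s_jP_j$, where $P_j$ projects on the line at angle $j\pi/4$. Elsewhere $C_i=I$. A replacement at that left position redraws $s_j$, and a link event in the cell redraws $t_j$. Since $\sum_ib_i=0$, we have $x^{*,k}=0$.

*b) Mean dynamics.* Let $\omega$ collect the $2M$ signs. Every function of $\omega$ has a unique expansion $g=\sum_Ag^A\prod_{a\in A}a$ over subsets $A$ of the sign variables. Put $h'=p_Uh\bar\alpha/2$, and let

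$$\gamma_A=\frac{p_R\,\#\{j:s_j\in A\}+p_L\,\#\{j:t_j\in A\}}{h'}.$$

Let $\mathcal N$ be the operator that multiplies $g^A$ by $\gamma_A$. Redrawing a sign removes the monomials containing it. Hence $u^k(\omega)=\mathbb E[x^k\mathbf 1\{\omega^k=\omega\}]$ satisfies

$$u^{k+1}=\mathcal Tu^k,\qquad\mathcal T=I-\frac{h'}n\big(L(\omega)C(\omega)^{-1}+\mathcal N\big),$$

where $C=\operatorname{diag}(C_i)$ and $L(\omega)$ is the Laplacian weighted by the qualities. We claim that it suffices to find a complex $g\ne0$ and $\nu$ with $\operatorname{Re}\nu>0$ such that

$$(\nu+\mathcal N)(Cg)+Lg=0. \tag{12}$$

Indeed, $u=Cg$ is then an eigenvector of $\mathcal T$, with eigenvalue $1+h'\nu/n$ of modulus $\Gamma>1$. Summing (12) over positions shows that $u$ lies in the invariant subspace $\mathcal U=\{u:\sum_iu_i(\omega)=0\ \forall\omega\}$. So $\mathcal T$ has a nonzero left eigenfunctional $\ell$ on $\mathcal U$ with this eigenvalue.

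The space $\mathcal U$ is spanned by the functions $b\,\mathbf 1_{\{\omega\}}$, with $b$ real and $\sum_ib_i=0$. For some $\omega^0$, the map $b\mapsto\ell(b\,\mathbf 1_{\{\omega^0\}})$ is therefore nonzero. Take $b$ outside its kernel, and condition on the initial signs being $\omega^0$, which has positive probability. Then $|\ell(u^k)|$ is a positive multiple of $\Gamma^k$, and it is at most a constant times $\mathbb E\|x^k\|$. This proves the claim.

*c) Elimination of the paths.* Set $\nu=\mu^2/m^2$, with $\mu$ in the open sector $|\arg\mu|<\pi/4$. Let $y_j$ and $z_j$ be the values of $g$ at the left and right positions of cell $j$, and let $J_j=w_j(y_j-z_j)$.

Inside a path, (12) reads $(2+\nu+\gamma_A)g_i^A=g_{i-1}^A+g_{i+1}^A$. Let $\psi_A$ be the principal solution of $2\cosh\psi_A=2+\nu+\gamma_A$, which has positive real part. Numbering the path from $0$ to $m$, the interior values are determined by the end values, and $g_0^A-g_1^A=U_Ag_0^A-V_Ag_m^A$, where

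$$U_A=1-\frac{\sinh((m-1)\psi_A)}{\sinh(m\psi_A)},\qquad V_A=\frac{\sinh\psi_A}{\sinh(m\psi_A)}.$$

Thus (12) is equivalent to the square system

$$\begin{aligned}(\nu+\gamma_A)\big(y_j^A+\epsilon P_jy_j^{A\triangle\{s_j\}}\big)+J_j^A+U_Ay_j^A-V_Az_{j-1}^A&=0,\\(\nu+\gamma_A)z_j^A-J_j^A+U_Az_j^A-V_Ay_{j+1}^A&=0,\end{aligned} \tag{13}$$

whose size does not depend on $m$. For $A=\emptyset$, replace the first equation by $m$ times the sum of the two.

The coefficients are analytic in $\mu$ and converge locally uniformly as $m\to\infty$. For $A\ne\emptyset$, we have $V_A\to0$ and $\nu+\gamma_A+U_A\to Y_A$, where $Y_A>\gamma_A$ is real and depends only on $\gamma_A$. For $A=\emptyset$, we have $m\psi_A\to\mu$, so $mU_A\to\mu\coth\mu$ and $mV_A\to\mu/\sinh\mu$.

The limit system consists of the cell equations

$$J_j^\emptyset=0,\qquad Y_Ay_j^A+\epsilon\gamma_AP_jy_j^{A\triangle\{s_j\}}+J_j^A=0,\qquad Y_Az_j^A=J_j^A\qquad(A\ne\emptyset), \tag{14}$$

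and the coupling equations

$$\cosh\mu\,\big(y_j^\emptyset+z_j^\emptyset\big)=z_{j-1}^\emptyset+y_{j+1}^\emptyset. \tag{15}$$

*d) Each cell is a pump.* Drop the index $j$. We show that for small $\epsilon>0$ there is $\theta\in(-1,1)\setminus\{0\}$, with $\epsilon$ and $\theta$ independent of $M$ and $j$, such that (14) has exactly one solution for each $y^\emptyset$, and

$$z^\emptyset=(I+\theta P)\,y^\emptyset. \tag{16}$$

For fixed $y^\emptyset$, the system (14) is square and real. To prove that it is nonsingular, take a real solution with $y^\emptyset=0$. Multiply the second and third equations by $y^A$ and $z^A$ and sum. Using $J^\emptyset=0$ and Parseval's identity,

$$\sum_{A\ne\emptyset}Y_A\big(\|y^A\|^2+\|z^A\|^2\big)+\epsilon\sum_{A\ne\emptyset}\gamma_A\langle y^A,Py^{A\triangle\{s\}}\rangle+\mathbb E_\omega\big[w\|y-z\|^2\big]=0.$$

Let $K=1+p_R/\min(p_R,p_L)$. If $A$ and $A\triangle\{s\}$ are both nonempty, then $\gamma_A\le K\gamma_{A\triangle\{s\}}$. By Cauchy–Schwarz, the middle term has absolute value at most $\epsilon\sqrt K\sum_A\gamma_A\|y^A\|^2$. For $\epsilon\le K^{-1/2}$, all $y^A$ and $z^A$ with $A\ne\emptyset$ must therefore vanish. Then $J^\emptyset=0$ gives $z^\emptyset=0$.

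If $Py^\emptyset=0$, the solution is the constant $y=z=y^\emptyset$. If $Py^\emptyset=y^\emptyset$, it is $y^\emptyset$ times the solution of the scalar system with $P=1$, $y^\emptyset=1$ and $A\subseteq\{s,t\}$, which is nonsingular by the same argument. This gives (16) with a real $\theta$ independent of $M$ and $j$. As $\theta$ is continuous in $\epsilon$ and vanishes at $\epsilon=0$, we can fix $\epsilon>0$ with $|\theta|<1$.

It remains to show that $\theta\ne0$. In the scalar system, let $v=y-z$, so that $J^A=\bar wv^A+\tilde wv^{A\triangle\{t\}}$. Suppose that $v^\emptyset=0$. We use the equations (14) in turn.

- From $J^\emptyset=0$ we get $v^t=0$. Hence $J^t=0$, and so $z^t=y^t=0$.
- The second equation at $A=\{t\}$ gives $y^{st}=0$.
- The second equation at $A=\{s,t\}$ gives $J^{st}=0$. Hence $z^{st}=v^{st}=0$, and so $v^s=0$.
- Now $J^s=0$, and so $z^s=y^s=0$.
- The second equation at $A=\{s\}$ gives $y^\emptyset=0$, a contradiction.

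*e) An unstable mode.* Let $\chi=\cosh\mu$. By (15) and (16), the limit system is singular exactly when

$$\chi(2I+\theta P_j)y_j^\emptyset=(I+\theta P_{j-1})y_{j-1}^\emptyset+y_{j+1}^\emptyset \tag{17}$$

has a nonzero solution on $\mathbb Z_M$. There is none for large real $\mu$, so the determinant of the limit system is not identically zero.

Let $\phi=2\pi/M$, let $R$ be the rotation by $\pi/4$, and let $Z=e^{\mathrm i(\pi/4-\phi)}R$. The eigenvalues of $Z$ are $e^{-\mathrm i\phi}$ and $e^{\mathrm i(\pi/2-\phi)}$, so $Z^M=I$. Also $P_j=Z^jP_0Z^{-j}$. With $y_j^\emptyset=Z^j\hat y$, equation (17) becomes

$$\big[\,2\chi I-Z-Z^{-1}+\theta(\chi I-Z^{-1})P_0\,\big]\hat y=0.$$

In the eigenbasis $(1,\pm\mathrm i)/\sqrt2$ of $R$, all entries of $P_0$ equal $1/2$. The determinant of this matrix is therefore

$$G(\chi,\phi)=(4+2\theta)(\chi-\cos\phi)(\chi-\sin\phi)+\mathrm i\theta\big[\cos\phi\,(\chi-\cos\phi)-\sin\phi\,(\chi-\sin\phi)\big].$$

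At $(1,0)$ we have $G=0$, $\partial_\chi G=4+2\theta+\mathrm i\theta$ and $\partial_\phi G=-\mathrm i\theta$. The implicit function theorem gives a root

$$\chi=1+\frac{\mathrm i\theta}{4+2\theta+\mathrm i\theta}\,\phi+O(\phi^2).$$

Near zero, $\cosh\mu=\chi$ has a solution with $\mu^2=2(\chi-1)+O(\phi^2)$. Hence

$$\operatorname{Re}\mu^2=\frac{2\theta^2}{(4+2\theta)^2+\theta^2}\,\phi+O(\phi^2),$$

which is positive for large $M$ because $\theta\neq0$. Fix such an $M$, and choose the sign of $\mu$ so that it lies in the sector.

The limit determinant now has a zero in the sector and does not vanish identically. By Hurwitz's theorem, the determinant of (13) also has a zero in the sector for all large $m$. This gives a solution of (12) with $\operatorname{Re}\nu>0$. The parameters $h,p_U,p_R,p_L$ entered the construction only through the $\gamma_A$, which proves the last statement of the theorem. ∎

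### B. Proof of Lemma 2

The *span* of a run of consecutive steps is the sum of their subspaces. We show by induction on $r$ that a run whose span has dimension at most $r$ increases $\|X\|^2$ by at most a constant $A_r$. We can take $A_0=0$.

Let a run have span $W$ of dimension $r$. Only $P_WX$ changes during the run. Cut it greedily into shortest consecutive blocks of span $W$, followed by a remainder of smaller span. A block without its last step has span of dimension less than $r$. Put $Q=2(A_{r-1}+C_0)/c_0$. There are two kinds of blocks.

*Some step has $\|P_SX\|^2\ge Q$.* Apply the induction hypothesis before that step, and between that step and the last one. The increase over the block is at most $2A_{r-1}+2C_0-c_0Q=0$.

*Every step has $\|P_SX\|^2<Q$.* Let $\{0\}=W_0\subsetneq\dots\subsetneq W_p=W$ be the successive spans within the block. We claim that $\|P_{W_l}X\|$ is bounded by a constant just after the step that creates $W_l$. This is trivial for $l=0$.

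Between the steps creating $W_{l-1}$ and $W_l$, the point moves within $W_{l-1}$, so $\|P_{W_{l-1}}X\|^2$ grows by at most $A_{r-1}$. Let $S$ be the subspace of the step creating $W_l=W_{l-1}+S$. Finitely many pairs $(W_{l-1},S)$ are possible, so there is a uniform constant $C$ with

$$\|P_{W_l}X\|\le C\big(\|P_{W_{l-1}}X\|+\|P_SX\|\big).$$

The right side is bounded just before that step, and the step adds at most $C_0$ to $\|P_{W_l}X\|^2$. This proves the claim. The block therefore ends with $\|P_WX\|^2\le C'$, for a constant $C'$.

After every block, $\|P_WX\|^2$ is thus at most the larger of $C'$ and its initial value. The remainder adds at most $A_{r-1}$, so we can take $A_r=C'+A_{r-1}$. ∎

### C. Proof of Proposition 2

Take $n=2\ell$ agents on a ring, with $\ell\ge2$. Let $b_i=0$ and $f_i(x)=\frac\alpha2\|x-z_i\|^2$, where the $z_i$ are independent uniform signs times a fixed vector of norm $\sigma$. The links $(n,1)$ and $(\ell,\ell+1)$ are absent in turn, each for $\tau=\lceil\ell^2/(h\alpha)\rceil$ rounds. The graph is always a path, the minimizer $x^*$ is constant, and

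$$\rho=\frac4{n\tau}\le\frac{2h\alpha}{\ell^3}.$$

Let $e^k=x^k-x^*$, and let $F_l$ be the transfer on $(l,l+1)$. Define

$$\Theta^k=\sum_{l=1}^{\ell-1}a_lF_l^k,\qquad a_l=\frac{6l(\ell-l)}{\ell^3-\ell}.$$

The weights sum to $1$, vanish at $l=0$ and $l=\ell$, and satisfy $|a_l-a_{l-1}|\le6/\ell^2$. Since $F_l^{k+1}-F_l^k=-h\alpha(e_l^k-e_{l+1}^k)$, summation by parts gives

$$\|\Theta^{k+1}-\Theta^k\|\le6h\alpha\,\ell^{-3/2}\|e^k\|.$$

For $1\le l<\ell$, we have $F_l=\sum_{i\le l}x_i$ when $(n,1)$ is absent, and $F_l=-\sum_{l<i\le\ell}x_i$ when $(\ell,\ell+1)$ is absent. At $x=x^*$, these two expressions differ by $S=\sum_{i\le\ell}x_i^*$, and $\mathbb E\|S\|^2=\ell\sigma^2/2$. Rounds $k$ and $k+\tau$ have different absent links, so

$$\|S\|\le\|\Theta^{k+\tau}-\Theta^k\|+\sqrt\ell\,\big(\|e^k\|+\|e^{k+\tau}\|\big).$$

Averaging over $k$ and using $h\alpha\tau\le2\ell^2$ gives

$$\|S\|\le14\sqrt\ell\,\liminf_{T\to\infty}\frac1T\sum_{k<T}\|e^k\|.$$

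By Jensen's inequality and Fatou's lemma, $\liminf_T\mathbb E\,\mathrm{Err}_T\ge\sigma^2/(784\ell)$. The result follows from $1/\ell\ge(\rho/(2h\alpha))^{1/3}$, and $\rho\to0$ as $\ell\to\infty$. ∎
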